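# What Is an Auxiliary Network Worth for Minimum Variance Portfolios under Network Mixing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much an auxiliary network can reduce the out-of-sample variance of a large minimum variance portfolio. Returns are i.i.d., their covariance eigenvalues are bounded above and below, and the correlation between any two portfolios decays polynomially in the network distance between their holdings. The network and the number of assets are unrestricted. First, we determine the minimax excess variance on every network, up to constants that do not depend on the network. The rate is attained under four moments. Second, for sub-Gaussian returns, a single rule that uses no network attains this rate up to a polylogarithmic factor, on all networks simultaneously. This holds even when the covariance matrix cannot be estimated consistently in operator norm. When the number of assets is proportional to the sample size, we give a geometric condition that is necessary and sufficient for consistency, with or without the network. The network-free rule uses exhaustive search. Under the usual hardness conjecture for sparse principal components, there are networks whose knowledge improves the rate of polynomial-time rules by a power of the sample size.

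Keywords: Network; large covariance matrix; minimum variance portfolio; minimax risk; mixing.

JEL Classification: C13, C58, G11

## 1 Introduction

Suppose that we observe $T$ vectors of returns on $N$ assets and wish to hold the Global Minimum Variance (GMV) portfolio. When $N$ is comparable to $T$ or larger, this portfolio cannot be estimated consistently without restrictions on the covariance matrix. News co-mentions, shared analysts and industry codes suggest such restrictions, because they indicate which assets are close to one another.

Ge, Li, Linton, Liu and Su (2024) ask whether these networks should be used. They propose network guided thresholding and banding, prove upper bounds for matrix losses, and judge the estimators empirically by out-of-sample GMV variance. To answer their question in that criterion, one needs the best attainable variance with the network and the best attainable variance without it.

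In this paper we compare the two. We assume *network mixing*: portfolios whose holdings are at network distance $r$ have correlation $O((1+r)^{-\alpha})$. We also assume i.i.d. observations and bounded eigenvalues, as is natural for de-factored returns. The network may be weighted, have hubs of any degree, and have different geometry in different regions.

The first result concerns an investor who knows the network. On every network, the minimax excess variance has the order of a quantity $\Omega$ that depends only on the network, $\alpha$ and $T$. There is no logarithmic gap and no condition linking $N$ to $T$. The rate is attained by a masked stochastic gradient recursion, which needs four moments.

The second result concerns an investor who does not know the network. For sub-Gaussian returns, we construct one rule whose risk is at most $C\,\Omega\log^{2\alpha+14}(N+T)$, whichever network governs the data. Under network mixing, no network is therefore worth more than a polylogarithmic factor in minimax risk. The proof also identifies the source of the risk. Up to the same factor, it comes from weak factors that load equally on disjoint groups of assets and are compatible with the network.

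Two examples complete the comparison. On one network, knowledge of the links is worth at least a factor of order $\min\{\log N,T\}$. On another, it improves the rate of polynomial-time rules from no better than nearly $T^{-1/2}$ to $T^{-1}$, provided that sparse principal component detection is hard.

**Literature Review:** Banding for ordered variables was analysed by Bickel and Levina (2008). Minimax rates for matrix losses are due to Cai, Zhang and Zhou (2010) on the line and Cai and Yuan (2016) on lattices. Fan, Furger and Xiu (2016) use sectors, and Bien (2019) bands along a known graph. Bickel and Lindner (2012) study inverses of approximately banded matrices. High-dimensional GMV estimators are studied by Bodnar, Parolya and Schmid (2018) and Callot et al. (2021), among others. Leung (2023) shows that cluster-robust inference on a network requires clusters of low conductance. To our knowledge, neither the minimax portfolio risk on a general mixing network nor the cost of hiding that network has been determined.

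Several ideas are borrowed. Our duality argument is a matrix version of the hardest-subproblem method of Donoho, Liu and MacGibbon (1990) and Donoho (1994). The lower bounds perturb rows, as in Cai, Zhang and Zhou (2010) and Cai and Zhou (2012). Exhaustive search over small submatrices appears in Cai, Ma and Wu (2015). In operator theory, network mixing is called quasi-locality, and the matrices defining $\Omega$ are relatives of ghost operators (Roe and Willett, 2014). Li, Nowak, Špakula and Zhang (2021) relate quasi-locality of the averaging matrix to expansion.

The main new ingredients are a multiscale decomposition of an arbitrary network and a comparison of the portfolios of two covariance matrices that are mixing on two unrelated networks.

Section 2 defines the model and the two rules. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

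**Notation:** Let $V=\{1,\dots,N\}$ with $N\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. The vector of ones is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\intercal$. The diagonal matrix with diagonal $a$ is $D_a$, and $H_{i\cdot}$ is row $i$ of $H$. For $A,B\subset V$, $\mathbf 1_A$ is the indicator vector, $P_A=D_{\mathbf 1_A}$ and $H_{AB}=P_AHP_B$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on the parameters $\alpha,M,\nu$ below.

## 2 Model Setup

We observe $X_1,\dots,X_T\in\mathbb R^N$ with mean zero and covariance matrix $\Sigma$. The GMV portfolio is $w^*=\Sigma^{-1}\mathbf 1/(\mathbf 1^\intercal\Sigma^{-1}\mathbf 1)$. A portfolio $w$ with $\mathbf 1^\intercal w=1$ incurs the relative excess variance

$$
\mathcal L(w,\Sigma)=\frac{w^\intercal\Sigma w}{w^{*\intercal}\Sigma w^*}-1 .
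$$

### 2.1 Network Mixing

A *network* is a finite pseudometric $d$ on $V$, for example the shortest-path distance of a weighted graph. Unconnected components may be placed at any large common distance. Put

$$
d(A,B)=\min_{i\in A,\,j\in B}d(i,j),\qquad A^r=\{i:d(i,A)\le r\},\qquad \emptyset^r=\emptyset .
$$

Fix $\alpha>0$ and $M>1$, and let $\rho(r)=(1+r)^{-\alpha}$. Define

$$
\|H\|_d=\max_{A,B\neq\emptyset}\frac{\|H_{AB}\|}{\rho(d(A,B))},\qquad \mathcal C=\{H\in\mathbb R^{N\times N}:\|H\|_d\le1\}.
$$

Note that $\|H\|\le\|H\|_d$. Our uniformity class is

$$
\mathcal U(d)=\{\Sigma=\Sigma^\intercal:\ \|\Sigma\|_d\le M,\ \Sigma\succeq M^{-1}I\}. \tag{1}
$$

In this class, $\|\Sigma_{AB}\|$ is within a factor $M$ of the largest correlation between a portfolio held in $A$ and one held in $B$. By the Schur test, $\|\Sigma\|_d\le M$ follows from the bandable condition that $\max_i\sum_{j:d(i,j)\ge r}|\sigma_{ij}|\le M\rho(r)$ for all $r\ge0$.

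For i.i.d. Gaussian returns, the minimax risk with the network is

$$
\mathcal R(d)=\inf_{\widehat w}\sup_{\Sigma\in\mathcal U(d)}E\,\mathcal L(\widehat w,\Sigma).
$$

The minimax risk without the network, $\mathcal R_0(d)$, is defined in the same way, with the supremum also taken over all relabellings of $d$. Thus $\mathcal R(d)\le\mathcal R_0(d)$.

### 2.2 Two Measures of a Network

The *network modulus* is

$$
\Omega(d)=\max\Big\{\frac1N\|H\mathbf 1\|^2:\ H\in\mathcal C,\ \max_i\|H_{i\cdot}\|^2\le\frac1T\Big\}. \tag{2}
$$

It measures how far the row sums can be moved by a mixing perturbation whose individual rows are too small to detect.

The second measure is combinatorial. For a nonempty group $S\subset V$, let

$$
\gamma(S)=\min_{\emptyset\ne A,B\subset S}\frac{|S|\,\rho(d(A,B))}{\sqrt{|A||B|}} .
$$

This is the largest $\theta$ such that $\theta\mathbf 1_S\mathbf 1_S^\intercal/|S|\in\mathcal C$. In other words, it is the strength of the strongest equal-loading factor on $S$ that the network permits. The *hidden factor index* is

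$$
\Gamma(d)=\max_{\mathcal P}\frac1N\sum_{S\in\mathcal P}|S|\min\Big\{\gamma(S)^2,\frac{|S|}T\Big\}, \tag{3}
$$

where $\mathcal P$ ranges over partitions of $V$. The block-diagonal matrix with blocks $\min\{\gamma(S),\sqrt{|S|/T}\}\,\mathbf 1_S\mathbf 1_S^\intercal/|S|$ is feasible in (2). Using also the partition into singletons and the Cauchy–Schwarz inequality, we obtain

$$
1/T\le\Gamma(d)\le\Omega(d)\le\min\{1,N/T\}. \tag{4}
$$

### 2.3 Network Guided Portfolio

Let $\mathcal Z=\{H\mathbf 1:H\in\mathcal C\}$. Choose a mask $K\in\mathbb R^{N\times N}$, not necessarily symmetric, that minimizes the convex criterion

$$
\Phi(K)=\max_{H\in\mathcal C,\ z\in\mathcal Z}\Big\{\|((J-K)\circ H)z\|^2+\frac1T\sum_{i,j}K_{ij}^2z_j^2\Big\}. \tag{5}
$$

Lemma 1 gives an explicit constant $R=R(\alpha,M)$ such that $\|\Sigma^{-1}\|_d\le R$ on $\mathcal U(d)$. Let $\mathrm{Proj}$ be the Euclidean projection onto $\{z\in R\mathcal Z:\mathbf 1^\intercal z\ge N/M\}$. Starting from $z_0=\mathbf 1$, set

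$$
z_t=\mathrm{Proj}\Big(z_{t-1}-\frac{2M}{t+2M^2}\big\{(K\circ X_tX_t^\intercal)z_{t-1}-\mathbf 1\big\}\Big),\qquad t=1,\dots,T. \tag{6}
$$

The *Network Guided Portfolio* is $\widehat w^{\,G}=z_T/(\mathbf 1^\intercal z_T)$. Recursion (6) is projected stochastic approximation (Nemirovski et al., 2009) with a masked gradient.

### 2.4 Network Free Portfolio

Let $\widehat\Sigma=T^{-1}\sum_tX_tX_t^\intercal$ and $x_a=\{a\log(eN/a)+\log T\}/T$. For a sufficiently large constant $C_1=C_1(\nu)$, call a symmetric matrix $\Sigma'$ *plausible* if

$$
\|(\widehat\Sigma-\Sigma')_{AA}\|<C_1\big(\sqrt{x_{|A|}}+x_{|A|}\big)\quad\text{for every nonempty }A\subset V. \tag{7}
$$

Let $\mathcal U_\delta$ be the union of the classes $\mathcal U(d')$ over all networks with $\Gamma(d')\le\delta^2$. Take the smallest $\delta^2\in\{1,\frac12,\frac14,\dots\}$ for which $\mathcal U_\delta$ contains a plausible matrix, and let $\widetilde\Sigma$ be such a matrix. If there is none, set $\widetilde\Sigma=I$. Since (7) is an open condition, the choice can be made measurably from fixed countable dense subsets.

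The *Network Free Portfolio* $\widehat w^{\,F}$ is the GMV portfolio of $\widetilde\Sigma$. It uses only the returns and the constants $\alpha,M,\nu$.

## 3 Main Results

### 3.1 Theoretical Results

**Assumption 1.** *The vectors $X_t$ are i.i.d. with mean zero and covariance matrix $\Sigma\in\mathcal U(d)$.*

**Assumption 2.** *For every unit vector $v$: (a) $E(v^\intercal X_t)^4\le\nu$; (b) $E\exp\{(v^\intercal X_t)^2/\nu\}\le2$.*

**Remark:** Each theorem uses one part of Assumption 2. Gaussian returns satisfy both parts with $\nu$ depending only on $M$. An unknown mean can be removed by differencing disjoint pairs of observations.

#### 3.1.1 The Risk with the Network

**Theorem 1.** *For every network $d$ and all $N\ge2$ and $T\ge1$:*

*(a) under Assumptions 1 and 2(a), $E\,\mathcal L(\widehat w^{\,G},\Sigma)\le C\,\Omega(d)$;*

*(b) $\mathcal R(d)\ge c\,\Omega(d)$.*

*Hence $\mathcal R(d)\asymp\Omega(d)$, with constants depending only on $\alpha$ and $M$.*

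**Remark:** The usual condition $\log N=o(T)$ is not needed. The rate averages over assets, whereas operator-norm risk is governed by the worst region of the network. The portfolio can therefore be consistent when no covariance estimator is consistent in that norm; see Section 4.1.

#### 3.1.2 The Risk without the Network

For $0<x\le1$, put $\ell(x)=\log_2\{4(1+N/T)/x\}$.

**Theorem 2.** *For every network $d$ and all $N\ge2$ and $T\ge1$, Assumptions 1 and 2(b) imply, with $\Gamma=\Gamma(d)$,*

$$
E\,\mathcal L(\widehat w^{\,F},\Sigma)\le C\,\ell(\Gamma)^{2\alpha+14}\,\Gamma .
$$

*Consequently,*

$$
c\,\Gamma\le\mathcal R(d)\le\mathcal R_0(d)\le C\,\ell(\Gamma)^{2\alpha+14}\,\Gamma, \tag{8}
$$

*and $\mathcal R_0(d)/\mathcal R(d)\le C\log^{2\alpha+14}(N+T)$.*

**Remark:** If $\Sigma$ belongs to $\mathcal U(d)$ for several networks, the bound holds for the most favourable one, whether or not anyone has observed it. We have not optimized the exponent. It is too large for (8) to be a useful numerical bound at ordinary sample sizes.

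When $N$ is proportional to $T$, the factor $\ell(\Gamma)$ is only the logarithm of the rate itself. This yields an exact criterion for consistency.

**Corollary 1.** *Consider a sequence of networks with $T\to\infty$ and $N/T$ bounded away from zero and infinity. The following are equivalent.*

*(i) $\mathcal R(d)\to0$.*

*(ii) $\mathcal R_0(d)\to0$.*

*(iii) For every fixed $r>0$, one can delete $o(N)$ assets and divide the rest into groups of maximal size $o(N)$ whose mutual distances exceed $r$.*

**Remark:** Condition (iii) does not involve $\alpha$ or $M$, and no bound on degrees is assumed.

### 3.2 What the Network Does Buy

A *sector network* has distance $0$ within each sector and a common distance of at least $T^{1/(2\alpha)}$ between sectors. The first proposition shows that the ratio in Theorem 2 cannot be bounded by a constant.

**Proposition 1.** *Let $N\ge64$ be a multiple of four, and let every sector have two assets. Then $\mathcal R(d)\asymp1/T$, whereas $\mathcal R_0(d)\ge c\min\{1,\log N/T\}$.*

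For the second proposition, fix $0<\epsilon<1/10$ and put $N=T$, $k=\lfloor T^{1/2-\epsilon}\rfloor$ and $\theta=T^{-2\epsilon}$.

**Assumption 3.** *No randomized polynomial-time test based on $2T$ observations distinguishes $\mathcal N(0,I)$ from $\mathcal N(0,I+\theta\mathbf 1_S\mathbf 1_S^\intercal/k)$ with both error probabilities tending to zero, uniformly over sets $S$ of size $k$.*

**Remark:** This is an instance of the conjectured hardness of sparse principal component detection when $\theta\ll k/\sqrt T$. Berthet and Rigollet (2013) and Brennan and Bresler (2019) give reductions from the planted clique problem that support it. It is used only in Proposition 2.

**Proposition 2.** *Let $d$ have one sector of size $k$ and $N-k$ singleton sectors, and let returns be Gaussian. A polynomial-time rule that knows $d$ has risk $O(1/T)$ on $\mathcal U(d)$. Under Assumption 3, no polynomial-time rule has risk $o(T^{-1/2-5\epsilon})$ uniformly over the classes of all relabellings of $d$.*

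### 3.3 Observed Factors

Both upper bounds extend to a Gaussian version of the factor model in Ge et al. (2024). Let

$$
y_t=\beta_0+Bf_t+u_t,\qquad \Sigma_y=B\Sigma_fB^\intercal+\Sigma_u,
$$

where the factors $f_t\in\mathbb R^p$ are observed, $p$ is fixed, and $\beta_0,B$ are unknown.

**Corollary 2.** *Suppose that $(f_t,u_t)$ is i.i.d. Gaussian, that $u_t$ is centred and independent of $f_t$, and that $\Sigma_u\in\mathcal U(d)$. Suppose that the entries of $B$ lie in $[-1,1]$. With $G=(\mathbf 1,B)$, suppose that the smallest eigenvalues of $\Sigma_f$ and $G^\intercal G/N$ are bounded away from zero.*

*Let $\varrho=\Omega(d)$ if the network is known, and $\varrho=\ell(\Gamma)^{2\alpha+14}\Gamma$ if it is not. If $\varrho\to0$, there is a portfolio rule with $\mathcal L(\widehat w,\Sigma_y)=O_P(\varrho)$.*

## 4 Examples

The upper bounds below use Lemma 1(d) and the fact that any $H$ feasible in (2) satisfies $\|H_{AB}\|\le\min\{1,\sqrt{|A|/T}\}$.

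### 4.1 Sectors

For a sector network with sector sizes $n_g$,

$$
\mathcal R(d)\asymp\frac1N\sum_gn_g\min\{1,n_g/T\}. \tag{9}
$$

Indeed, each sector has $\gamma=1$, and the part of $H$ outside the diagonal blocks has norm at most $4/\sqrt T$.

Suppose that one sector has size $n$, with $T\le n=o(N)$, and that the others are singletons. The covariance matrix of the large sector cannot be estimated consistently in operator norm. Nevertheless $\mathcal R(d)\asymp n/N+1/T\to0$.

### 4.2 Lattices

On $\{1,\dots,n\}^b$ with the maximum distance,

$$
\mathcal R(d)\asymp\min\{T^{-2\alpha/(2\alpha+b)},\,N/T\},
$$

with constants that also depend on $b$.

To see this, tile the lattice by a grid of boxes with sides between $r$ and $2r$. This partition gives $\Gamma\ge\min\{\rho(2r)^2,r^b/T\}$. Next, colour the boxes with $2^b$ colours so that boxes of equal colour are more than $r$ apart. For each colour, label its columns by their boxes. Label each row by the box of that colour within distance $r/2$, or by a private label if there is none. Lemma 1(d) gives

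$$
\|H\|\le2^b\big\{4\rho(r/2)+\sqrt{(3r)^b/T}\big\}.
$$

Now take $r=\min\{n,\lceil T^{1/(2\alpha+b)}\rceil\}$ and use (4).

### 4.3 Expanders and Low-Conductance Clusters

Suppose that $|A^1|\ge(1+\varepsilon)|A|$ whenever $|A|\le N/2$, for a fixed $\varepsilon\in(0,1]$. Lemma 2(a) bounds $\gamma(V)$ away from zero. Hence $\mathcal R(d)\asymp\min\{1,N/T\}$, with constants that also depend on $\varepsilon$. This is also the rate for $d\equiv0$, which imposes only eigenvalue bounds. Mixing on an expander therefore does not improve the rate.

Clusters with few outgoing links do not prevent this failure. Take $V=\{0,1\}^n$ and link points within Hamming distance $\lceil\sqrt n\rceil$. Fixing $\lfloor n^{1/4}\rfloor$ coordinates gives clusters of size $o(N)$, and a vanishing fraction of each asset's links leaves its cluster. However, the bounded differences inequality gives $|A||B|/N^2\le e^{-h^2/n}$ for sets at Hamming distance $h$. Since $d(A,B)\le1+h/\sqrt n$, we have $\gamma(V)\ge c$. The rate is again $\min\{1,N/T\}$.

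## 5 Conclusion

Under polynomial network mixing, bounded eigenvalues and i.i.d. Gaussian sampling, the network modulus gives the minimax excess variance on every network. Hiding the network raises that risk by at most a polylogarithmic factor. When $N$ is proportional to $T$, it never changes whether consistency is possible. Conditionally on Assumption 3, hiding the network can cost a polynomial-time investor a power of $T$. In this model, any polynomial gain in rate from an auxiliary network is therefore computational.

These conclusions concern decay with distance. Exact knowledge of zero covariances is stronger information, and in operator norm it can be worth a power of the sparsity; compare Levina and Vershynin (2012) with Cai and Zhou (2012). We have not treated serial dependence or found the best logarithmic exponent. Nor have we shown that either rule can be computed in polynomial time on general networks.

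# Appendices

## A Proofs

### A.1 Preliminary Results

Let $\Sigma\in\mathcal U(d)$ and $z^*=\Sigma^{-1}\mathbf 1$. Since $\mathcal L(w,\Sigma)=(w-w^*)^\intercal\Sigma(w-w^*)\,\mathbf 1^\intercal z^*$, we have

$$
\mathcal L(w,\Sigma)\ge M^{-2}N\|w-w^*\|^2. \tag{10}
$$

The loss of $z/\mathbf 1^\intercal z$ equals the Gram determinant of $(z,z^*)$ in the $\Sigma$ inner product, divided by $(\mathbf 1^\intercal z)^2$. This determinant is unchanged when $z$ is replaced by $z-z^*$. Hence

$$
\mathcal L(z/\mathbf 1^\intercal z,\Sigma)\le M^4\|z-z^*\|^2/N\qquad\text{if }\mathbf 1^\intercal z\ge N/M. \tag{11}
$$

Part (c) of the next lemma follows the method of Gröchenig and Klotz (2013). Part (d) is a decoupling argument of the kind used by Špakula and Tikuisis (2019).

**Lemma 1.** *(a) Suppose that $H_n\in\mathcal C$, and that $\sum_na_{ni}^2\le1$ and $\sum_nb_{ni}^2\le1$ for every $i$. Then $\sum_nD_{a_n}H_nD_{b_n}\in\mathcal C$.*

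*(b) $\|HH'\|_d\le2^\alpha(\|H\|_d\|H'\|+\|H\|\|H'\|_d)$.*

*(c) There is $R=R(\alpha,M)$ such that $\|\Sigma^{-1}\|_d\le R$ for all $\Sigma\in\mathcal U(d)$.*

*(d) Label the rows in $A$ and the columns in $B$ so that a row and a column with different labels are at distance at least $r$. Let $K_{ij}$ indicate equality of labels. Then $\|((J-K)\circ H)_{AB}\|\le4\rho(r)\|H\|_d$.*

*Proof.* (a) Take unit vectors $u,v$ supported on $A,B$. The bilinear form is at most $\rho(d(A,B))\sum_n\|D_{a_n}u\|\|D_{b_n}v\|$. The sum is at most one by Cauchy–Schwarz.

(b) Let $r=d(A,B)$ and $Q=A^{r/2}$. Then

$$
(HH')_{AB}=H_{AQ^c}H'_{Q^cB}+H_{AQ}H'_{QB}.
$$

Both $d(A,Q^c)$ and $d(Q,B)$ are at least $r/2$, and $\rho(r/2)\le2^\alpha\rho(r)$.

(c) The matrix $W=I-\Sigma/M$ satisfies $\|W\|\le\tau:=1-M^{-2}$ and $\|W\|_d\le2$. By (b), the numbers $a_n=\|W^n\|_d/\tau^{n-1}$ satisfy $a_n\le2^\alpha(a_{\lfloor n/2\rfloor}+a_{\lceil n/2\rceil})$ for $n\ge2$. Induction on $\lceil\log_2n\rceil$ gives $a_n\le2\cdot2^{(\alpha+1)\lceil\log_2n\rceil}\le2(2n)^{\alpha+1}$. The Neumann series proves the claim with

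$$
R=M^{-1}\Big\{1+2\sum_{n\ge1}(2n)^{\alpha+1}\tau^{n-1}\Big\}.
$$

(d) Give the labels independent fair signs. Let $A_+$ be the rows with a positive label and $B_-$ the columns with a negative label. These sets are at distance at least $r$, and $((J-K)\circ H)_{AB}=4E\,H_{A_+B_-}$. □

### A.2 Proof of Theorem 1

*Step 1: the mask.* We show that

$$
\min_K\Phi(K)\le4^{\alpha+1}N\Omega. \tag{12}
$$

Since $\mathbf 1\in\mathcal Z$, the function $\Phi$ is coercive and has a minimizer $K$. By Danskin's theorem, zero is a convex combination of gradients at pairs attaining the maximum in (5). Thus there are finitely many maximizing pairs $(H_n,z_n)$ and probabilities $p_n$ such that, with $u_n=((J-K)\circ H_n)z_n$,

$$
\frac1TK_{ij}\sum_np_nz_{nj}^2=\sum_np_nu_{ni}(H_n)_{ij}z_{nj}\qquad\text{for all }i,j. \tag{13}
$$

Define, with $0/0=0$,

$$
\bar u_i=\Big(\sum_np_nu_{ni}^2\Big)^{1/2},\quad \bar z_j=\Big(\sum_np_nz_{nj}^2\Big)^{1/2},\quad a_{ni}=\frac{\sqrt{p_n}\,u_{ni}}{\bar u_i},\quad b_{nj}=\frac{\sqrt{p_n}\,z_{nj}}{\bar z_j}.
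$$

Write $z_n=H_n'\mathbf 1$ with $H_n'\in\mathcal C$. By Lemma 1(a), the matrices

$$
\bar H=\sum_nD_{a_n}H_nD_{b_n},\qquad \bar H'=\sum_n\sqrt{p_n}\,D_{b_n}H_n'
$$

belong to $\mathcal C$. Moreover, $\bar z=\bar H'\mathbf 1$.

Equation (13) gives $K_{ij}\bar z_j/T=\bar u_i\bar H_{ij}$, where both sides vanish if $\bar z_j=0$. Therefore

$$
\Phi(K)=\|\bar u\|^2+\frac1T\sum_{i,j}K_{ij}^2\bar z_j^2=\sum_i\bar u_i^2\big(1+T\|\bar H_{i\cdot}\|^2\big).
$$

Since $H_nz_n=u_n+(K\circ H_n)z_n$, equation (13) also gives

$$
\bar u^\intercal\bar H\bar z=\sum_np_nu_n^\intercal H_nz_n=\Phi(K).
$$

Put $g_i=(1+T\|\bar H_{i\cdot}\|^2)^{-1/2}$. By the last two displays and Cauchy–Schwarz,

$$
\Phi(K)\le\Phi(K)^{1/2}\,\|D_g\bar H\bar H'\mathbf 1\|.
$$

The rows of $D_g\bar H\bar H'$ have norm at most $T^{-1/2}$, and $\|D_g\bar H\bar H'\|_d\le2^{\alpha+1}$ by Lemma 1. After division by $2^{\alpha+1}$, this matrix is feasible in (2). This proves (12).

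*Step 2: the upper bound.* By Lemma 1(c), $z^*$ lies in the set onto which we project. Put $e_t=z_t-z^*$, $t_0=2M^2$ and $\theta_t=2/(t+t_0)$. The term in braces in (6) equals $\Sigma e_{t-1}-b_t+\xi_t$, where

$$
b_t=((J-K)\circ\Sigma)z_{t-1},\qquad \xi_t=(K\circ(X_tX_t^\intercal-\Sigma))z_{t-1}.
$$

As $z_{t-1}\in R\mathcal Z$, (12) gives $\|b_t\|^2\le CN\Omega$. Conditionally on the past, $\xi_t$ has mean zero. By Assumption 2(a) and (12), its conditional second moment is at most

$$
\sum_iE_{t-1}\Big[X_{ti}^2\Big(\sum_jK_{ij}z_{t-1,j}X_{tj}\Big)^2\Big]\le\nu\sum_{i,j}K_{ij}^2z_{t-1,j}^2\le CTN\Omega .
$$

We have $\|I-M\theta_t\Sigma\|\le1-\theta_t$. Projection is nonexpansive and the square is convex, so

$$
E\|e_t\|^2\le(1-\theta_t)E\|e_{t-1}\|^2+C(\theta_t+T\theta_t^2)N\Omega .
$$

Multiply by $(t+t_0)(t+t_0-1)$ and sum over $t$. The inequalities telescope and give

$$
E\|e_T\|^2\le CN/T^2+CN\Omega\le CN\Omega .
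$$

Part (a) follows from (11).

For later use, let $\mu\in[-1,1]^N$. Then $\Sigma^{-1}\mu=\Sigma^{-1}D_\mu\mathbf 1\in R\mathcal Z$. Replace $\mathbf 1$ by $\mu$ in the braces in (6) and project onto $R\mathcal Z$. The same proof gives

$$
E\|z_T-\Sigma^{-1}\mu\|^2\le CN\Omega. \tag{14}
$$

*Step 3: the lower bound.* If $\Omega\ge16/T$, let $H$ attain the maximum in (2). Otherwise let $H=I/\sqrt T$. Define

$$
\Pi=I-J/N,\qquad F(v)=D_{Hv}+H^\intercal D_v,\qquad F_0=F(\mathbf 1/N).
$$

Then $\|F(v)\|_F\le2\|v\|$, and

$$
\|\Pi F_0\|_F\ge\tfrac13\max\big\{\|F_0\|_F,\sqrt{\Omega/N}\big\}. \tag{15}
$$

In the first case, (15) follows from $\|\Pi D_{H\mathbf 1}\|_F\ge\|H\mathbf 1\|/\sqrt2$ and $\|H\|_F\le\sqrt{N/T}\le\|H\mathbf 1\|/4$. In the second case it follows from $F_0=2I/(N\sqrt T)$.

Let $\beta=\min\{1/72,(1-M^{-1})/2\}$. For $x\in[-1,1]^N$, the matrix

$$
\Sigma_x=I+\beta(D_xH+H^\intercal D_x)
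$$

belongs to $\mathcal U(d)$. Let $w_x$ be its GMV portfolio. The Fisher information of the sample in a unit direction $v$ is at most

$$
\frac T2\|\Sigma_x^{-1}\|^2\beta^2\|D_vH+H^\intercal D_v\|_F^2\le8\beta^2\le1 .
$$

Give $x$ the density $\prod_i\cos^2(\pi x_i/2)$, whose information matrix is $\pi^2I$. The score $s$ of the joint density with respect to $x$ then has covariance at most $11I$. For any rule with finite risk, integration by parts gives $E[(\widehat w-w_x)s^\intercal]=E\nabla w_x$. Applying Cauchy–Schwarz to each row yields the van Trees bound (Gill and Levit, 1995)

$$
E\|\widehat w-w_x\|^2\ge\|E\nabla w_x\|_F^2/11. \tag{16}
$$

Let $Q_x=(I-w_x\mathbf 1^\intercal)\Sigma_x^{-1}$. This is the pseudoinverse of $\Pi\Sigma_x\Pi$, so $\|Q_x\|\le2$ and $\|Q_x-\Pi\|\le4\beta$. Direct calculation gives

$$
\nabla w_x=-\beta Q_xF(w_x),\qquad w_x-\mathbf 1/N=-\beta Q_xF_0x .
$$

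The second identity implies $E\|w_x-\mathbf 1/N\|\le2\beta\|F_0\|_F$. Hence

$$
E\|Q_xF(w_x)-\Pi F_0\|_F\le12\beta\|F_0\|_F\le\tfrac12\|\Pi F_0\|_F .
$$

By (15), $\|E\nabla w_x\|_F\ge(\beta/6)\sqrt{\Omega/N}$. Part (b) follows from (16) and (10). □

### A.3 Decomposing an Arbitrary Network

The next lemma adapts two classical arguments: expansion implies concentration (Alon and Milman, 1985), and a graph can be divided recursively along sparse cuts (Leighton and Rao, 1999). Put

$$
c_0=2^{-1/2}\min_{y\ge0}e^{y/8}(1+y)^{-\alpha}\in(0,1).
$$

**Lemma 2.** *Let $r>0$, $k\ge1$ and $0<\varepsilon\le1$.*

*(a) Suppose that $|A^r\cap S|\ge(1+\varepsilon)|A|$ for all $A\subset S$ with $|A|\le|S|/2$. Then $\gamma(S)\ge c_0\varepsilon^\alpha\rho(r)$.*

*(b) From any $U\subset V$ one can discard at most $\varepsilon|U|\log_2(2+2N/k)$ points and divide the rest into pieces at mutual distances greater than $r$, so that every piece $S$ satisfies $|S|\le k$ or $\gamma(S)\ge c_0\varepsilon^\alpha\rho(r)$.*

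*Proof.* (a) Let $A,B\subset S$ be at distance $x>0$, and put $j=\lceil x/(2r)\rceil-1$. The sets $A^{jr}\cap S$ and $B^{jr}\cap S$ are disjoint. One of them, say the first, has at most $|S|/2$ points. Applying the hypothesis $j$ times gives $|A|\le(1+\varepsilon)^{-j}|S|$. Therefore

$$
\sqrt{|A||B|}/|S|\le\sqrt2\,e^{-\varepsilon x/(8r)},
$$

which also holds when $x=0$. Combine this with $\rho(x)\ge\varepsilon^\alpha\rho(r)(1+\varepsilon x/r)^{-\alpha}$.

(b) Start with the single piece $U$. Suppose that a piece $S$ with $|S|>k$ contains a set $A$ violating the hypothesis of (a). Replace $S$ by $A$ and $S\setminus A^r$, and discard the fewer than $\varepsilon|A|$ remaining points. Charge $\varepsilon$ to each point of $A$.

Repeat until no such piece remains. Whenever a point is charged, its piece had more than $k$ points and is at least halved. Each point is thus charged at most $\log_2(2+2N/k)$ times. Part (a) applies to every final piece with more than $k$ points. □

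The following lemma shows that, at each accuracy $\lambda$, mixing matrices are essentially built from blocks of size $T\lambda^2$. The exception is a set on which no vector $H\mathbf 1$ can put much weight.

**Lemma 3.** *Let $\Gamma(d)\le\delta^2\le1$, $\ell=\ell(\delta^2)$ and $\lambda_m=2^m\delta$. For the integers $m\ge0$ with $\lambda_m\le\frac12c_0(2\ell)^{-\alpha}$, there are symmetric zero-one matrices $K_m$ and sets $Y_m\subset Y_m^+$, decreasing in $m$, such that the following hold for all $H\in\mathcal C$ and all matrices $F$.*

*(a) $\|K_m\circ F\|\le\ell^2\max\{\|F_{AB}\|:|A|,|B|\le2T\lambda_m^2\}$.*

*(b) $\|((J-K_m)\circ H)_{AB}\|\le C\ell^{\alpha+2}\lambda_m$ whenever $A$ or $B$ is disjoint from $Y_m$.*

*(c) $\|H_{V\setminus Y_m^+,\,Y_m}\|\le C\ell^\alpha\lambda_m$.*

*(d) $\lambda_m\|P_{Y_m^+}H\mathbf 1\|\le C\ell\delta\sqrt N$.*

*Proof.* There are at most $\ell$ admissible values of $m$. Put $k_m=T\lambda_m^2$, which is at least one by (4). Then $\log_2(2+2N/k_m)\le\ell-1$. Define $r_m>0$ by

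$$
c_0(2\ell)^{-\alpha}\rho(r_m)=\lambda_m,
$$

and let $s_m=r_m/12$. These radii decrease in $m$, and $\rho(s_m)\le C\ell^\alpha\lambda_m$.

*Removing hidden factors.* Call $S$ bad at level $m$ if $|S|>k_m$ and $\gamma(S)\ge\lambda_m$. Let $Z_m$ be the union of a maximal disjoint family of bad sets. By (3),

$$
|Z_m|\le N\delta^2/\lambda_m^2 .
$$

No subset of $V\setminus Z_m$ is bad. Lemma 2(b), with $r=r_m$, $k=k_m$ and $\varepsilon=1/(2\ell)$, therefore covers at least half of any such subset by pieces of size at most $k_m$. Call this family of pieces a layer. Repeat on the discarded points until at most $k_m$ remain, and make those a final layer with a single piece.

This divides $V\setminus Z_m$ into at most $\ell$ layers. Pieces in the same layer are more than $r_m$ apart.

*Absorbing hubs.* The set $Z_m$ is small, but its neighbourhood may be large. Take a maximal matching between $Z_m$ and $V\setminus Z_m$ among pairs at distance at most $r_m/4$. Add each matched point of $Z_m$ to its partner's piece. Pieces now have at most $2k_m$ points, and pieces in the same layer are more than $r_m/2$ apart.

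Let $Z_m^0$ be the unmatched part of $Z_m$. By maximality, every point within distance $r_m/4$ of $Z_m^0$ lies in $Z_m$ or is matched. There are at most $2|Z_m|$ such points. Define

$$
\bar Z_m=\bigcap_{h\le m}Z_h^0,\qquad Y_m=(\bar Z_m)^{s_m},\qquad Y_m^+=(\bar Z_m)^{2s_m},\qquad O_m=(\bar Z_m)^{3s_m}.
$$

All four sequences decrease, and

$$
|O_m|\le2N\delta^2/\lambda_m^2. \tag{17}
$$

Part (c) holds because $Y_m$ is at distance at least $s_m$ from $V\setminus Y_m^+$.

*The mask.* Keep each point of $V\setminus\bar Z_m$ only at the first level at which it received a piece. This divides $V\setminus\bar Z_m$ into at most $\ell^2$ layers. Their pieces have at most $2k_m$ points and, within each layer, are more than $r_m/2$ apart. Let $S(i)$ be the piece containing $i$. Set $(K_m)_{ij}=1$ exactly when $i,j\notin\bar Z_m$ and

$$
d(i,S(j))\le r_m/4,\qquad d(j,S(i))\le r_m/4 .
$$

Fix a row layer and a column layer. A row $i$ is within $r_m/4$ of at most one piece $S'$ of the column layer. Label it $(S(i),S')$, or give it a private label if there is no such piece. In the same way, label a column $j$ by $(S,S(j))$, where $S$ is the nearby piece of the row layer.

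On this block, $K_m$ indicates equality of labels. The corresponding block of $K_m\circ F$ is thus a direct sum of submatrices of $F$ with sides at most $2k_m$. A matrix with at most $\ell^2$ row blocks and $\ell^2$ column blocks has norm at most $\ell^2$ times its largest block norm. This proves (a).

A row and a column within distance $r_m/4$ have equal labels. By Lemma 1(d), each block of $(J-K_m)\circ H$ has norm at most $4\rho(r_m/4)$. If $B$ is disjoint from $Y_m$, the remaining rows, those in $\bar Z_m$, contribute at most $\rho(s_m)$. This proves (b) for such $B$. The other case follows by transposition.

*Weight on the exceptional set.* Put $O_{-1}=V$ and write

$$
\mathbf 1=\mathbf 1_{O_m}+\sum_{h=0}^m\mathbf 1_{O_{h-1}\setminus O_h}.
$$

For $h\le m$, the set $Y_m^+$ is at distance at least $s_h$ from $V\setminus O_h$. Also $|O_{h-1}|\le8N\delta^2/\lambda_h^2$ by (17), including when $h=0$. Therefore

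$$
\|P_{Y_m^+}H\mathbf 1\|\le\sqrt{|O_m|}+\sum_{h=0}^m\rho(s_h)\sqrt{|O_{h-1}|}\le C\delta\sqrt N\,\big(\lambda_m^{-1}+\ell^{\alpha+1}\big).
$$

Since $\lambda_m\le\ell^{-\alpha}$, this proves (d). □

### A.4 Proof of Theorem 2

The main step is deterministic.

**Lemma 4.** *Let $\Sigma\in\mathcal U(d)$ and $\Sigma'\in\mathcal U(d')$, where $\Gamma(d),\Gamma(d')\le\delta^2\le1$. Put $\Delta=\Sigma-\Sigma'$ and $\ell=\ell(\delta^2)$. Suppose that, for all $\lambda\ge\delta$,*

$$
\|\Delta_{AB}\|\le C\sqrt\ell\,\lambda\qquad\text{whenever }|A|,|B|\le2T\lambda^2. \tag{18}
$$

*Then $\|\Sigma^{-1}\mu-\Sigma'^{-1}\mu\|\le C\ell^{\alpha+7}\delta\sqrt N$ for every $\mu\in[-1,1]^N$.*

*Proof.* Write $z=\Sigma^{-1}\mu$, $z'=\Sigma'^{-1}\mu$, $e=z-z'$ and $\Lambda=\ell^{\alpha+5}$. Apply Lemma 3 to both networks, using primes for the objects belonging to $d'$.

Let $c_1\le2^{-\alpha-1}c_0$ be a small constant, chosen below. If $\delta>c_1/\Lambda$, the claim follows from $\|e\|\le2M\sqrt N$. Otherwise choose $q\ge0$ with $\lambda_q\le c_1/\Lambda<2\lambda_q$. All levels $m\le q$ are admissible in Lemma 3.

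By Lemma 1, $\|\Sigma^{-1}D_\mu\|_d\le R$ and $\|\Sigma'^{-1}D_\mu\|_{d'}\le R$. Lemma 3(d) therefore gives

$$
\lambda_m\big(\|P_{Y_m^+}z\|+\|P_{Y_m'^+}z'\|\big)\le C\ell\delta\sqrt N,\qquad m\le q. \tag{19}
$$

*Blocks of $\Delta$.* For $m\le q$ we have the identity

$$
\Delta=K_m\circ\Delta+(J-K_m)\circ K_m'\circ\Delta+(J-K_m)\circ(J-K_m')\circ(\Sigma-\Sigma').
$$

By Lemma 3(a), entrywise multiplication by $J-K_m$ or $J-K_m'$ increases norms by a factor of at most $1+\ell^2$. By Lemma 3(a) and (18), the first two terms have norm at most $C\ell^{9/2}\lambda_m$. In the last term, apply Lemma 3(b) to $(J-K_m)\circ\Sigma$ and to $(J-K_m')\circ\Sigma'$. We obtain

$$
\|\Delta_{AB}\|\le C\Lambda\lambda_m, \tag{20}
$$

provided that at least one of $A,B$ avoids $Y_m$ and at least one of them avoids $Y_m'$.

*The equation outside $Y_q$.* Note that $\Sigma e=-\Delta z'$. Put $W_m=Y_m\cup Y_m'$ and partition the columns into

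$$
V\setminus W_0,\qquad W_{m-1}\setminus W_m\quad(1\le m\le q),\qquad Y_q\setminus Y_q',\qquad Y_q' .
$$

Take the rows $A=V\setminus Y_q$. Bound (20) applies to the first set at level $0$, to $W_{m-1}\setminus W_m$ at level $m$, and to $Y_q\setminus Y_q'$ at level $q$. On the last set, use $\|\Delta\|\le2M$. This gives

$$
\|P_{V\setminus Y_q}\Sigma e\|\le C\Lambda\delta\sqrt N+C\Lambda\sum_{m=0}^q\lambda_m\|P_{W_m}z'\|+2M\|P_{Y_q'}z'\| .
$$

Moreover,

$$
\|P_{W_m}z'\|\le\|P_{Y_m'}z'\|+\|P_{Y_m}z\|+\|e\| .
$$

Using (19), $q+1\le\ell$ and $\sum_{m\le q}\lambda_m\le2c_1/\Lambda$, we conclude that

$$
\|P_{V\setminus Y_q}\Sigma e\|\le Cc_1^{-1}\Lambda\ell^2\delta\sqrt N+Cc_1\|e\|, \tag{21}
$$

where $C$ does not depend on $c_1$.

*Localizing the error.* Write

$$
e=\Sigma^{-1}P_{V\setminus Y_q}\Sigma e+\Sigma^{-1}P_{Y_q}\Sigma e .
$$

Bound the first term by (21). For the second, apply Lemma 3(c) to $\Sigma^{-1}/R$ and use $\ell^\alpha\lambda_q\le c_1$. For sufficiently small $c_1$, now fixed,

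$$
\|P_{V\setminus Y_q^+}e\|\le C\Lambda\ell^2\delta\sqrt N+\tfrac14\|e\| .
$$

Exchanging the two networks gives the same bound for $\|P_{V\setminus Y_q'^+}e\|$. On the remaining set both $z$ and $z'$ are small, since (19) gives

$$
\|P_{Y_q^+\cap Y_q'^+}e\|\le\|P_{Y_q^+}z\|+\|P_{Y_q'^+}z'\|\le C\Lambda\ell\delta\sqrt N .
$$

Adding the three bounds yields $\|e\|\le C\Lambda\ell^2\delta\sqrt N+\frac12\|e\|$, which proves the lemma. □

*Proof of Theorem 2.* We use the standard sub-Gaussian covariance bound (Vershynin, 2018, Sections 4.6–4.7). For a fixed set $A$ of size $a$ and any $u\ge0$, with probability at least $1-2e^{-u}$,

$$
\|(\widehat\Sigma-\Sigma)_{AA}\|\le C\nu\Big\{\sqrt{\frac{a+u}T}+\frac{a+u}T\Big\}.
$$

Take $u=2a\log(eN/a)+\log T$ and sum over all sets, using $\binom Na\le(eN/a)^a$. It follows that $\Sigma$ is plausible with probability at least $1-2/T$.

Work on this event. Let $\delta^2$ be the power of $1/2$ with $\Gamma\le\delta^2<2\Gamma$, and put $\ell=\ell(\delta^2)\le\ell(\Gamma)$. Since $\Sigma\in\mathcal U_\delta$, the selected matrix $\widetilde\Sigma$ is plausible and also belongs to $\mathcal U_\delta$.

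The difference $\Delta=\Sigma-\widetilde\Sigma$ satisfies $\|\Delta_{AA}\|\le C\sqrt{x_{|A|}}$. This follows from (7) when $x_{|A|}\le1$, and from $\|\Delta\|\le2M$ otherwise.

Let $\lambda\ge\delta$ and $a\le\min\{N,4T\lambda^2\}$. Since $a\log(eN/a)$ increases on $[1,N]$, it is at most $CT\lambda^2\ell$. Since $T\delta^2\ge1$,

$$
\log T=\log(T\delta^2)+\log\delta^{-2}\le2T\delta^2\ell .
$$

Thus $x_a\le C\ell\lambda^2$. Applying this to $A\cup B$ verifies (18). Lemma 4 gives

$$
\sup_{\mu\in[-1,1]^N}\|(\widetilde\Sigma^{-1}-\Sigma^{-1})\mu\|^2\le CN\,\ell(\Gamma)^{2\alpha+14}\,\Gamma. \tag{22}
$$

Now apply (11) with $\mu=\mathbf 1$. On the complementary event the loss is bounded by a constant, so it contributes at most $C/T\le C\Gamma$ to the risk.

The index $\Gamma$ is invariant under relabelling, which gives the upper bound in (8). The lower bound follows from Theorem 1 and (4). Finally, $\Gamma\ge1/T$ implies $\ell(\Gamma)\le\log_2\{4(N+T)\}$. □

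### A.5 Proof of Corollary 1

By (8), each of (i) and (ii) is equivalent to $\Gamma\to0$. For $0<\eta<1$, put $\gamma_\eta=\max_{|S|\ge\eta N}\gamma(S)$. Definition (3) gives

$$
\eta\min\{\gamma_\eta^2,\eta N/T\}\le\Gamma\le\gamma_\eta^2+\eta N/T .
$$

Hence $\Gamma\to0$ if and only if $\gamma_\eta\to0$ for every $\eta$.

Suppose that (iii) holds, and fix $\eta$ and $r$. For large $N$, every $S$ with $|S|\ge\eta N$ contains two sets of size at least $|S|/3$ at distance greater than $r$. They are obtained by dividing the groups into two nearly balanced collections. Thus $\limsup\gamma_\eta\le3\rho(r)$, and $r$ is arbitrary.

Conversely, suppose that $\gamma_\eta\to0$ for every $\eta$. Apply Lemma 2(b) to $V$ with $k=\eta N$ and $\varepsilon=\eta/\log_2(2+2/\eta)$. It discards at most $\eta N$ points. Eventually $\gamma_\eta<c_0\varepsilon^\alpha\rho(r)$, so every piece has at most $\eta N$ points. Letting $\eta$ decrease slowly to zero proves (iii). □

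### A.6 Proof of Proposition 1

The first claim follows from (9). For the second, write $N=4n$. Choose a uniformly random injection $\phi$ from $\{1,\dots,n\}$ to the other $3n$ assets, and independent fair signs $\zeta_1,\dots,\zeta_n$. Let $\Sigma$ have unit diagonal, correlation $\theta\zeta_i$ between $i$ and $\phi(i)$, and no other correlations. Take $\theta^2=c\min\{1,\log N/T\}$ with $c\le1/4$ small. Then $\Sigma$ belongs to the class of a relabelling of $d$.

Fix $i\le n$ and reveal all other signs and partners. The partner of $i$ is uniform among $2n+1$ assets. Compare the law of the data, for either value of $\zeta_i$, with the law in which asset $i$ is independent of the others. The likelihood ratios for two different partners have inner product one, and each has second moment $(1-\theta^2)^{-T}$. The chi-squared divergence of the mixture is therefore at most

$$
\frac{(1-\theta^2)^{-T}}{2n+1}\le\frac2{\sqrt N}.
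$$

It follows that the laws for $\zeta_i=1$ and $\zeta_i=-1$ are at total variation distance at most $\sqrt2N^{-1/4}\le1/2$.

Both $i$ and its partner have coordinate $(1+\theta\zeta_i)^{-1}$ in $\Sigma^{-1}\mathbf 1$. The two possible values of $w_i^*$ thus differ by at least $c\theta/N$. The two-point testing bound gives $E(\widehat w_i-w_i^*)^2\ge c\theta^2/N^2$. Sum over $i\le n$ and apply (10). □

### A.7 Proof of Proposition 2

With the network known, compute the sample covariance matrix of each sector, clip its eigenvalues to $[M^{-1},M]$, and use the GMV portfolio of the resulting block-diagonal matrix. By Weyl's inequality, clipping at most doubles the operator-norm error. A block of size $n_g\le T$ therefore has mean squared error at most $Cn_g/T$. By Lemma 1(d), the omitted part of $\Sigma$ has norm at most $4M/\sqrt T$. The resolvent identity and (11) bound the risk by

$$
\frac C{NT}\sum_gn_g^2+\frac CT=O(1/T).
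$$

Now suppose that a polynomial-time rule has risk $o(T^{-1/2-5\epsilon})=o(\theta^2k/N)$ over all relabellings. For large $T$, each alternative in Assumption 3 belongs to one of these classes. Its GMV portfolio satisfies

$$
\frac{\mathbf 1}N-w^*=\frac{\theta}{(1+\theta)\,\mathbf 1^\intercal z^*}\Big(\mathbf 1_S-\frac kN\mathbf 1\Big).
$$

The squared norm of this vector has order $\theta^2k/N^2$.

Run the rule on $T$ observations, and let $\widehat v$ be a unit vector in the direction of $\mathbf 1/N-\widehat w$. By (10) and $k=o(N)$, under the alternative $\widehat v^\intercal\mathbf 1_S/\sqrt k\to1$ in probability, uniformly in $S$.

On the other $T$ observations, reject if the average of $(\widehat v^\intercal X_t)^2$ exceeds $1+\theta/2$. Conditionally on $\widehat v$, this average has mean one under the null and mean $1+\theta(1-o_P(1))$ under the alternative. Its variance is $O(1/T)$. Since $\theta^2T\to\infty$, both error probabilities tend to zero, contradicting Assumption 3. □

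### A.8 Proof of Corollary 2

Divide the sample into three nearly equal parts. Reducing $T$ by a fixed factor increases $\Omega$ and $\Gamma$ by at most that factor, so the order of $\varrho$ is unchanged.

On the first part, estimate $B$ by least squares and clip its entries to $[-1,1]$. This gives $\widehat G$ with $\|\widehat G-G\|_F^2=O_P(N/T)$.

On the second part, an orthogonal transformation of the least squares residuals, determined by the factors, gives at least $\lfloor T/3\rfloor-p-1$ independent $\mathcal N(0,\Sigma_u)$ vectors. Apply (14) or (22) with $\mu$ equal to each column of $\widehat G$. We obtain $\widehat Z$ such that

$$
\|\widehat Z-Z\|^2=O_P(N\varrho),\qquad Z=\Sigma_u^{-1}G .
$$

Let $w^*$ be the GMV portfolio of $\Sigma_y$, let $v^*$ be its variance, and put $g=G^\intercal w^*$. Since $\Sigma_yw^*$ is a multiple of $\mathbf 1$, the vector $w^*$ lies in the column space of $Z$. Hence $w^*=Z(G^\intercal Z)^{-1}g$.

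The smallest eigenvalue of $G^\intercal Z/N$ is bounded away from zero. With probability tending to one, the vector $w=\widehat Z(G^\intercal\widehat Z)^{-1}g$ is therefore well defined, and

$$
\|w-w^*\|^2=O_P(\varrho)\,\|g\|^2/N=O_P(\varrho)\,v^* .
$$

The last step uses $\|g\|^2\le(p+1)N\|w^*\|^2\le(p+1)NMv^*$. Because $G^\intercal w=g$, the portfolio $w$ is fully invested and has the same factor exposures as $w^*$. Its excess variance is thus

$$
(w-w^*)^\intercal\Sigma_u(w-w^*)=O_P(\varrho)\,v^* .
$$

On the third part, choose the fully invested portfolio of smallest sample variance in the column space of $\widehat Z$. This is a sample GMV problem with $p+1$ Gaussian assets. With $n$ observations, its expected relative excess variance is $p/(n-p-2)$, whatever their covariance matrix (Frahm and Memmel, 2010). The column space contains $w$, so the resulting loss is $O_P(\varrho+1/T)=O_P(\varrho)$. □
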